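# On the Bike Spreading Problem in Street Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a free-floating bike-sharing system can leave batches of bikes in $k$ zones and let $\tau$ rounds of customer rides carry them across the city. Costa and Silvestri asked how to choose these zones. They gave a $(1-1/e)$-approximation for a concave measure of the final distribution, but no guarantee for the number of zones that reach a threshold. We show that the geography of a city makes both problems nearly solvable. Assume that every ride probability is within a constant factor of the one generated by a given Markov chain on a planar, or minor-free, street network. Then, for fixed $\tau$ and $\varepsilon$, a quasi-polynomial time algorithm brings $1-\varepsilon$ times the optimal number of zones to $1-\varepsilon$ times the threshold. The algorithm extends to every sum of nondecreasing functions of the loads, and to unequal batches. Its analysis rests on a property of all Markov chains: along a random trajectory, however long, only polylogarithmically many sources ever supply a significant share of the flow. We also show, under complexity assumptions, that the slack in the threshold, the superpolynomial time, the excluded minor and a bound on $\tau$ are all necessary.

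## 1 Introduction

In a *free-floating bike-sharing system*, a customer may end a ride anywhere in the service area. The system is useful only to people who find a bike nearby, so the operator wants enough bikes in as many zones as possible. Supplying every zone by van is expensive. Costa and Silvestri [9] proposed to supply only $k$ zones, called *seeds*, and to leave the rest of the work to the customers. Their *Bike Spreading* problem asks for the seeds that give the best distribution after $\tau$ steps of a Markov chain, where $\tau\le5$ in practice.

They studied two objectives. The threshold version, T-BS, counts the zones that receive at least $\gamma$ bikes in expectation. The uniform version, U-BS, adds up the square roots of the expected loads. Both are NP-hard. U-BS is submodular, so the greedy algorithm approximates it within $1-1/e$. T-BS expresses the operator's goal more directly, but it is not submodular, and it was left without any guarantee.

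On arbitrary inputs little can be done: we show that T-BS is NP-hard to approximate within $n^{1-\delta}$, where $n$ is the number of zones. Bikes, however, travel along streets, and a street network is planar except for a few bridges and tunnels. This is not easy to exploit. One ride can join any two zones, so the graph of rides is typically complete. Moreover, a zone may reach its threshold only through small contributions from many distant seeds.

In this paper we obtain an approximation scheme from the structure of the streets. We assume that the ride probabilities are generated, up to a constant factor in each entry, by a Markov chain on the street network. Streets may be one-way, rides may have any length, and the transition probabilities are arbitrary.

The idea is to cut the city along simulated bike trajectories. When a random trajectory is read backward, the suitably normalized flow of each seed is a supermartingale. It follows that few seeds matter anywhere along the trajectory, and so a whole trajectory can play the role of a few vertices in a separator.

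Our results are as follows.

- In Section 3, we define *street models*. They include planar graphs of rides and the gravity law with logit route choice.
- In Section 4.1, we determine what cannot be achieved. With the exact threshold, T-BS stays as hard as Independent Set. With a small slack, no polynomial-time algorithm has a constant ratio, assuming that 3SAT needs almost exponential time. If there is no excluded minor, or if $\tau$ is unbounded, no slack allows a ratio above $1-1/e$.
- In Sections 4.2 and 4.3, we prove a decomposition theorem for Markov chains on minor-free graphs. After a small part of the flow is discarded, the zones can be ordered so that every cut is crossed, in a weighted sense, by polylogarithmically many seeds.
- In Section 4.4, we prove the main result (Theorem 10): **a quasi-polynomial time approximation scheme for every sum of nondecreasing functions of the loads**, with an arbitrarily small slack in the loads. It gives ratio $1-\varepsilon$ for T-BS with threshold $(1-\varepsilon)\gamma$, and ratio $1-\varepsilon$ for U-BS with no slack. The bounds on seeds and bikes are never exceeded. The theorem also covers unequal batches, an extension proposed in [9].

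## 2 Preliminaries

### 2.1 Bike spreading and cooperative covering

Bike Spreading is a variant of Influence Maximization [14] in which the spreading quantity is conserved. For concave coverage objectives related to U-BS, Barman, Fawzi and Fermé [4] determined the optimal constant ratios on general set systems. T-BS has the form of *cooperative covering* [5], where facilities emit signals and a client is served if the sum of its signals reaches a threshold. That problem has mainly been treated by exact methods and heuristics.

### 2.2 Approximation schemes on planar graphs

Baker's technique [3] handles interactions of bounded range. For instance, it applies to rewards that depend on neighborhoods in planar graphs of bounded degree [20]. Local search gives schemes for several planar and geometric coverage problems [7]. The closest long-range result is the quasi-polynomial scheme of Pilipczuk, van Leeuwen and Wiese [19] for covering a planar graph with balls. In [7] and [19], a client is served by a single facility.

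Long-range arguments on planar graphs usually rely on shortest paths. In particular, Thorup [21] cuts the graph along shortest paths, on which distances have short approximate descriptions. A load is a sum over all walks from all seeds, and random trajectories are our substitute for these paths. We are not aware of an earlier approximation scheme for thresholds of such sums.

### 2.3 Separators and probabilistic tools

The *intersection graph* of a family of sets has one vertex for each member, and an edge between any two members that meet. Families may contain repeated sets.

**Theorem 1 ([17]).** *There are a constant $C$ and a polynomial-time algorithm with the following property. Let $f\ge2$ connected vertex sets of a $K_h$-minor-free graph be given, and let their intersection graph have $m$ edges. The algorithm finds at most $Ch^4\sqrt m\log f$ members whose removal leaves no component of the intersection graph with more than $2f/3$ members.*

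Theorem 1.1 of Lee [17] is stronger, as it has no factor $\log f$. The form above also follows, with a randomized algorithm, from [15].

We use two standard inequalities. By *Ville's inequality*, a nonnegative supermartingale with initial value $a$ ever exceeds $t>0$ with probability at most $a/t$. By *Hoeffding's inequality*, the average of $m$ independent variables in $[0,1]$ exceeds its mean by at least $\delta$ with probability at most $e^{-2m\delta^2}$, and the same holds for the lower tail.

## 3 The Bike Spreading problem in street networks

Let $V$ be a set of $n\ge2$ zones. The *mobility graph* is given by a stochastic matrix $P$, where $P(u,v)$ is the probability that a bike in $u$ is in $v$ one step later. We write $A=P^\tau$. A *placement* $x$ puts $x_u$ bikes in each zone $u$, and its *seeds* are the zones with $x_u>0$. The *load* of a zone $v$ is
$$\ell_x(v)=\sum_{u\in V}x_uA(u,v).$$

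A placement is *feasible* if it has at most $k\le n$ seeds and at most $B$ bikes, and each $x_u$ lies in a given set of allowed batch sizes $\mathcal B_u\subseteq\{0,\dots,B\}$ that contains $0$. Its *spread* is
$$\sum_{v\in V}\varphi_v(\ell_x(v)),$$
where each $\varphi_v:\mathbb R\to\mathbb R_{\ge0}$ is nondecreasing and can be evaluated in polynomial time. We do not assume concavity or continuity. Bikes that are already on the streets can be modeled by shifting the arguments of the $\varphi_v$.

**T-BS version.** There are exactly $k$ seeds with $L$ bikes each, so $B=kL$. The spread is the number of zones with $\ell_x(v)\ge\gamma$. Let $\mathrm{OPT}$ be its maximum. An algorithm has *ratio $\rho$ with slack $\varepsilon$* if it gives load at least $(1-\varepsilon)\gamma$ to at least $\rho\cdot\mathrm{OPT}$ zones. The same seeds meet the exact threshold in these zones if the batches are raised to $\lceil L/(1-\varepsilon)\rceil$.

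**U-BS version.** The placements are the same, and the spread is $\sum_v\sqrt{\ell_x(v)}$.

We now state our assumption on the flows.

**Definition 2.** Let $W$ be a Markov chain on a set $X\supseteq V$ of $N$ vertices, such that $V$ is reachable from every vertex. The vertices of $X\setminus V$ are *junctions*. The *street graph* $H$ is the undirected graph that joins distinct $y,z\in X$ whenever $W(y,z)>0$. For zones $u,v$, let $\bar P(u,v)$ be the probability that $v$ is the first zone occupied at a positive time by the chain started at $u$. We call $W$ an *$(h,\kappa)$-street model* of $P$ if $H$ has no $K_h$ minor and
$$\kappa^{-1}\bar P(u,v)\le P(u,v)\le\kappa\bar P(u,v)\qquad\text{for all }u,v\in V.$$

We write $\bar A=\bar P^\tau$, so that $\kappa^{-\tau}\bar A\le A\le\kappa^\tau\bar A$ entrywise. This is the only relation between $A$ and $W$ that we use. Hence the flows may also change from step to step, provided that they all fit the same model.

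A planar street graph allows $h=5$, and one with $c$ crossings allows $h=c+5$. A planar mobility graph is its own model, with no junctions and $\kappa=1$.

**Example: the gravity law.** Give each directed street $yz$ the weight $Q(y,z)=e^{-\beta\,\mathrm{length}(y,z)}$, and assume that $Q$ has spectral radius below $1$. Then $R=(I-Q)^{-1}$ adds up the weights of all routes, as in logit route choice [1, 11]. Let zone $v$ lie at junction $j_v$, with attractiveness $a_v>0$ and probability $\iota_v$ that a bike stays unused. Put $\pi(y)=\sum_vR(y,j_v)a_v$, and ignore junctions with $\pi(y)=0$. The corresponding gravity law [22] is
$$P(u,v)=\iota_u\mathbf 1[u=v]+(1-\iota_u)\frac{R(j_u,j_v)\,a_v}{\pi(j_u)}.$$
It has a street model with $\kappa=1$, namely
$$W(v,v)=\iota_v,\quad W(v,j_v)=1-\iota_v,\quad W(j_v,v)=\frac{a_v}{\pi(j_v)},\quad W(y,z)=\frac{Q(y,z)\pi(z)}{\pi(y)}.$$
The rows sum to one because $R=I+QR$, and the values of $\pi$ telescope along every route. The street graph is the road network with one pendant vertex per zone.

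## 4 Theoretical analysis

We begin with lower bounds, which explain the form of the main theorem. We then study random trajectories, use them to order the zones, and derive the algorithm.

### 4.1 Hardness

**Slack and superpolynomial time are necessary.** We use two known results.

- For every $\delta>0$, Maximum Independent Set on $p$ vertices is NP-hard to approximate within $p^{1-\delta}$ [23].
- *Almost-ETH* states that 3SAT on $p$ variables has no $O(2^{p^{1-\delta}})$-time algorithm for any $\delta>0$. Under this hypothesis, for every constant $\rho>0$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$-vertex subgraph has edge density below $\rho$ [18, Theorem 1].

As usual, excluding randomized algorithms requires the randomized form of each assumption.

Both reductions use the following instance. Take a graph on a set $U$ of $p$ vertices, and numbers $c_{uv}\in\{-1,0,1\}$ for $u,v\in U$. The zones are $U$ and $p$ dummy zones. Put $c_{uv}=0$ when $u$ is a dummy, and define
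$$P(u,v)=\frac{5+c_{uv}}{8p}\quad(v\in U),\qquad P(u,v)=\frac{3-\frac1p\sum_{w\in U}c_{uw}}{8p}\quad(v\text{ a dummy}).$$
The rows sum to one, and every entry is within a factor $2$ of $1/(2p)$. So a star with a single junction is a street model with $\kappa=2$. Let $\tau=1$ and $L=8p$. A set $S$ of $k$ seeds gives load $5k+\sum_{u\in S}c_{uv}$ to each $v\in U$, and load at most $4k$ to each dummy.

**Theorem 3.** *Consider T-BS with $\tau=1$ and a street model that is a star with $\kappa=2$.*

1. *Without slack, it is NP-hard to approximate within $n^{1-\delta}$, for every $\delta>0$.*
2. *Under Almost-ETH, no polynomial-time algorithm has a constant ratio with slack $1/12$.*

*Proof.* (1) We encode independence by linear inequalities, as in [2]. Let $c_{vv}=1$, let $c_{uv}=-1$ for adjacent vertices, and let $c_{uv}=0$ otherwise. Set $k=p$ and $\gamma=5p+1$. A zone reaches the threshold exactly when it lies in $S\cap U$ and has no neighbor in $S$. These zones form an independent set. Conversely, every independent set arises in this way, by filling $S$ with dummies. Since $n=2p$, the claim follows.

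(2) Let $c_{uv}=1$ if $u$ and $v$ are equal or adjacent, and let $c_{uv}=0$ otherwise. Set $\gamma=6k$, where we may assume $k\ge4$. If there is a $k$-clique, then $\mathrm{OPT}\ge k$. An algorithm with ratio $\rho$ then gives load at least $5.5k$ to at least $\rho k$ zones.

Conversely, suppose that some $S$ does so. Each of these zones lies in $U$ and has at least $k/2-1$ neighbors in $S$. Take $\lceil\rho k\rceil$ of them together with $S\cap U$. This gives at most $2k$ vertices spanning at least $\rho k^2/8$ edges. By averaging, some $k$-vertex subgraph has density at least $\rho/16$. The algorithm would therefore distinguish the two kinds of graphs. ∎

**The excluded minor and a bound on $\tau$ are necessary.** In Maximum Coverage, we choose $k$ of the given subsets of $\{1,\dots,p\}$ so as to maximize their union. Achieving ratio $1-1/e+\delta$ is NP-hard for every $\delta>0$ [10]. We may assume that no set is empty and that every element lies in some set.

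Create a zone for each set, and a hub. For each set $S$ and each $i\in S$, add a directed path with $i$ edges from $S$ to the hub. For each element $i$, add a directed path with $p+1-i$ edges from the hub to a new zone $y_i$. Join $y_i$ to $b$ new *target* zones, and join these to a new absorbing zone. All vertices are zones, and each zone chooses uniformly among its outgoing edges. This mobility graph is planar. Let $\tau=p+2$, $L=p^2b$ and $\gamma=1$.

**Theorem 4.** *For all $\delta>0$ and $0\le\varepsilon<1$, it is NP-hard to achieve ratio $1-1/e+\delta$ with slack $\varepsilon$ for T-BS. This holds on planar mobility graphs when $\tau$ is part of the input, and on general mobility graphs when $\tau=1$.*

*Proof.* A bike that starts $j$ edges before the hub can be at a target of $i$ at time $\tau$ only if $j=i$. So a seed at a set gives load at least $1$ to all targets of its elements, and nothing to other targets. Any other seed gives positive load to the targets of at most one element, and we may replace it by a set containing that element.

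Let $n_0$ be the number of zones that are not targets, which does not depend on $b$. Take $b=\lceil2n_0/\delta\rceil$. If the best coverage is $c^*\ge1$, then $\mathrm{OPT}\ge bc^*$. An algorithm with ratio $\rho$ thus yields $k$ sets that cover at least $\rho c^*-n_0/b\ge(\rho-\delta/2)c^*$ elements.

For $\tau=1$, remove the hub and the paths, and join each set directly to the targets of its elements. The same argument applies. ∎

### 4.2 Few seeds matter along a random trajectory

This subsection does not use the excluded minor.

We add a clock to the street model. A *state* is a pair $(y,t)\in X\times\mathbb Z$. With probability $W(y,z)$, the chain moves from $(y,t)$ to $(z,t+1)$ if $z$ is a zone, and to $(z,t)$ otherwise. We also write $W(a,b)$ for the transition probability between states.

For the chain started at $a$, let $r(a,b)$ be the probability of visiting $b$, and let $g(a,b)$ be the expected number of visits. The start counts as a visit. Since $V$ is reachable from every vertex, $g$ is finite, and
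$$g(a,b)=r(a,b)\,g(b,b),\qquad g(a,b)=\mathbf 1[a=b]+\sum_cg(a,c)W(c,b).\tag{1}$$
Both $r$ and $g$ are invariant under shifts of the clock. A state $(v,t)$ with $v\in V$ is visited at most once. We write $r_t(u,y)=r((u,0),(y,t))$, so that $r_\tau(u,v)=\bar A(u,v)$ for zones $u,v$.

Suppose that $\bar A(u,v)>0$. Start the chain at $(u,0)$, condition it to visit $(v,\tau)$, and stop it there. The set of vertices of $X$ that it visits is a *random $(u,v)$-trail*. A trail is connected in $H$ and contains $u$ and $v$.

Fix a placement $x$ with at most $B$ bikes, and put $\mu_u=x_u/B$. Fix also $0<\zeta\le1/(10N(\tau+1))$, and put $\Lambda=\log_2(1/\zeta)$. For $\Gamma\subseteq X$, define
$$s_u(\Gamma)=\max_{y\in\Gamma,\ 0\le t\le\tau}\ \frac{\mu_ur_t(u,y)}{\zeta+\sum_{w\in V}\mu_wr_t(w,y)},\qquad s(\Gamma)=\sum_{u\in V}s_u(\Gamma),$$
with $s_u(\emptyset)=0$. Thus $s_u(\Gamma)$ is the largest share of the flow that $u$ supplies anywhere on $\Gamma$. Clearly $s(\Gamma\cup\Gamma')\le s(\Gamma)+s(\Gamma')$.

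A single vertex has $s\le\tau+1$. The next lemma shows that a whole trail costs little more.

**Lemma 5.** *There is $K_1=O(\tau\Lambda^3)$ such that, whenever $\bar A(o,z)\ge\zeta$, a random $(o,z)$-trail $\Gamma$ satisfies $s(\Gamma)\le K_1$ with probability at least $1-\zeta^4$.*

*Proof.* **Step 1: time reversal.** We use the classical reversal of a transient chain [13]. Let $a_0=(o,0)$. For states $b\ne a_0$ with $g(a_0,b)>0$, put
$$\widehat W(b,c)=\frac{g(a_0,c)\,W(c,b)}{g(a_0,b)}.$$
By (1), these are transition probabilities. They define the *backward chain*, which stops at $a_0$.

Consider a trajectory $a_0,\dots,a_m=(z,\tau)$. Under the conditioned chain, its probability is $\prod_iW(a_i,a_{i+1})/\bar A(o,z)$. This equals $\prod_i\widehat W(a_{i+1},a_i)$, because $g(a_0,a_0)=1$ and $g(a_0,a_m)=\bar A(o,z)$. So the conditioned trajectory, read in reverse, is the backward chain started at $(z,\tau)$.

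**Step 2: supermartingales.** Fix an integer shift $j\in[-\tau,\tau]$. For states $b$ with $g(a_0,b)>0$, define
$$F_u(b)=\mu_u\frac{g((u,j),b)}{g(a_0,b)}=\mu_u\frac{r((u,j),b)}{r(a_0,b)},\qquad F=\sum_{u\in V}F_u,\qquad q_u=\frac{F_u}{\zeta+F}.$$
For $b\ne a_0$, equation (1) gives
$$\sum_c\widehat W(b,c)F_u(c)\le\frac{\mu_u\sum_cg((u,j),c)W(c,b)}{g(a_0,b)}\le F_u(b).$$
Hence each $F_u$ is a nonnegative supermartingale along the backward chain, from any starting state.

Define the *value* of a sequence of states as $\sum_u\max_bq_u(b)$, where $b$ ranges over the sequence. Value is subadditive, and a single state has value at most $1$.

Suppose that the trajectory visits $b=(y,t')$, and let $0\le t\le\tau$. For the shift $j=t'-t$ we have
$$q_u(b)=\frac{\mu_ur_t(u,y)}{\zeta\,r(a_0,b)+\sum_w\mu_wr_t(w,y)}.$$
Since $r(a_0,b)\le1$, this is at least the corresponding term in the definition of $s_u(\Gamma)$. Therefore $s(\Gamma)$ is at most the sum, over the $2\tau+1$ shifts, of the value of the trajectory.

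**Step 3: expected value.** Call a state $b$ *common* if $r(a_0,b)\ge\zeta^6$. Fix a shift, and let $Y_0,Y_1,\dots$ be the backward chain started at a common state. We show that its expected value is at most
$$K_0=(J+1)(1+2\ln n),\qquad\text{where }J=\lceil7\Lambda\rceil.$$

For $0\le l\le J$, let $\theta_l=2^l\zeta$, and let $T_l$ be the first time at which $F(Y_i)\le\theta_l$. Since $F(Y_0)\le\zeta^{-6}\le\theta_J$, we have $T_J=0$.

Given a time $i$, take the least $l$ with $T_l\le i$. If $l\ge1$, then $F(Y_i)>\theta_l/2$. If $l=0$, then $\theta_l=\zeta$. In both cases $\zeta+F(Y_i)\ge\theta_l/2$. Consequently,
$$\max_iq_u(Y_i)\le\sum_{l:\,T_l<\infty}\min\Big\{1,\ \sup_{i\ge T_l}\frac{2F_u(Y_i)}{\theta_l}\Big\}.$$

Condition on the past at a finite time $T_l$, and put $\alpha_u=2F_u(Y_{T_l})/\theta_l$. Then $\sum_u\alpha_u\le2$. By Ville's inequality, the $l$-th term above has conditional expectation at most
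$$\frac1n+\int_{1/n}^1\frac{\alpha_u}{t}\,dt=\frac1n+\alpha_u\ln n.$$
Summing over $u$ and $l$ gives $K_0$.

**Step 4: tail bound.** Fix a shift, and split the reversed trajectory into consecutive blocks. A block is *completed* as soon as its value exceeds $2K_0$, and the next block begins at the next state. Every block has value at most $2K_0+1$.

By Step 3, Markov's inequality and the strong Markov property, a block that begins at a common state is completed with conditional probability at most $1/2$. Hence the probability that all visited states are common and $\lceil5\Lambda\rceil$ blocks are completed is at most $\zeta^5$.

Only $N(\tau+1)$ states have clock in $[0,\tau]$, and we conditioned on an event of probability at least $\zeta$. So the trajectory visits a state that is not common with probability at most $N(\tau+1)\zeta^5$.

Over all shifts, the failure probability is at most $(N(\tau+1)+2\tau+1)\zeta^5\le\zeta^4$. If no failure occurs, Step 2 gives
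$$s(\Gamma)\le(2\tau+1)\lceil5\Lambda\rceil(2K_0+1)=O(\tau\Lambda^3).\qquad∎$$

We next show that a seed with a small share on $\Gamma$ also has a small share beyond $\Gamma$.

**Lemma 6.** *If a random $(u,v)$-trail meets a set $\Gamma\subseteq X$ with probability at least $1/4$, then*
$$\mu_u\bar A(u,v)\le4s_u(\Gamma)\Big(\sum_{w\in V}\mu_w\bar A(w,v)+N(\tau+1)\zeta\Big).$$

*Proof.* For $b\in\Gamma\times\{0,\dots,\tau\}$, let $\mathcal E_b$ be the event that the chain visits $(v,\tau)$ and that, up to and including this visit, its last state with vertex in $\Gamma$ is $b$. These events are disjoint. Let $e_b\le1$ be the probability of $\mathcal E_b$ for the chain started at $b$.

For the chain started at $(w,0)$, the strong Markov property at the first visit to $b$ shows that $\mathcal E_b$ has probability $r((w,0),b)\,e_b$. By the hypothesis and the definition of $s_u$,
$$\frac{\mu_u\bar A(u,v)}4\le\sum_b\mu_u\,r((u,0),b)\,e_b\le s_u(\Gamma)\sum_b\Big(\zeta+\sum_w\mu_w\,r((w,0),b)\Big)e_b.$$
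Finally, $\sum_br((w,0),b)\,e_b\le\bar A(w,v)$ and $\sum_be_b\le N(\tau+1)$. ∎

### 4.3 Ordering the zones

A *cut* of a linear order splits it into a prefix and a suffix. Let $\mathcal F$ be a family of nonempty connected vertex sets of $H$. A *layout with $q$ walls* consists of a linear order of $X$ and a set of *dropped* members of $\mathcal F$, subject to the following condition. For every cut, there are at most $q$ members of $\mathcal F$ whose union meets every undropped member that has vertices on both sides.

The next proof alternates between removing high-degree vertices and applying separators, as is done for independent sets in intersection graphs [12] (see also [6]). It then uses iterative reweighting [8].

**Lemma 7.** *Let $H$ be $K_h$-minor-free, let $|\mathcal F|=f\ge2$, and let $0<\eta<1$. In time polynomial in $N$, $f$ and $1/\eta$, we can compute a list of layouts with $q=\mathrm{poly}(h,\log f,1/\eta)$ walls such that each member is dropped in at most a $3\eta$ fraction of them.*

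*Proof.* We first build one layout that drops at most $\eta f$ members. Put
$$D_0=1+\log_{3/2}f,\qquad\alpha=\Big(\frac{\eta}{Ch^4D_0\log f}\Big)^2.$$
A recursive call receives a set $Y\subseteq X$ and a nonempty subfamily of $f'$ members contained in $Y$. The first call receives $X$ and $\mathcal F$. Each call performs three steps.

1. While some remaining member meets at least $\alpha f'$ remaining members, itself included, declare it a *wall* and remove all the members it meets. This creates at most $1/\alpha$ walls.
2. The intersection graph of the remaining members now has at most $\alpha f'^2$ edges. If at least two members remain, drop the separator given by Theorem 1. It has at most $\eta f'/D_0$ members.
3. Recurse on each remaining component, with the union of its members as the vertex set. These unions are disjoint. Concatenate their orders, and append the other vertices of $Y$.

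Every component has at most $2f'/3$ members. This also holds if only one member survives Step 1, since then $f'>1/\alpha\ge2$. So there are at most $D_0$ levels of calls. The families on one level are disjoint, and hence at most $\eta f$ members are dropped in total.

The sets $Y$ on one level are disjoint intervals of the order, so a cut splits at most one of them. Every undropped member is removed by a wall in some call whose set $Y$ contains it. If the member has vertices on both sides of the cut, then this $Y$ is split. The walls of the split calls therefore suffice, and there are at most $D_0/\alpha$ of them.

To obtain the list, start with one copy of each member and run $T=\lceil\eta^{-1}\log_2f\rceil$ rounds. In each round, build a layout for the current family of copies. Regard a member as dropped if all its copies are dropped, and in that case double its number of copies.

The total number of copies grows by a factor of at most $1+\eta$ per round. It therefore stays below $f(1+\eta)^T\le3f^3$, which gives the bounds on $q$ and on the time. A member that is dropped $j$ times satisfies $2^j\le f(1+\eta)^T$, so $j\le3\eta T$. ∎

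We apply this lemma to simulated trails. Given $0<\xi<1$, set
$$\zeta=\frac{\xi}{10\,\kappa^\tau BN(\tau+1)}.$$
Call a pair of zones $(u,v)$ *relevant* if $\bar A(u,v)\ge\zeta$. The other pairs together contribute at most $B\kappa^\tau\zeta\le\xi$ to any load.

**Theorem 8 (decomposition).** *Given an $(h,\kappa)$-street model and $\xi,\eta\in(0,1)$, a randomized algorithm computes a list in expected time polynomial in the input size, $1/\zeta$ and $1/\eta$. Each item of the list is an order of $V$ together with a matrix $A'$ obtained from $A$ by setting some entries to zero. For an explicit*
$$K=\kappa^{2\tau}\,\mathrm{poly}\big(h,\tau,1/\eta,\log(1/\zeta)\big),$$
*the following statements hold.*

1. *Each relevant entry is set to zero in at most a $6\eta$ fraction of the items.*
2. *Fix a placement $x$ with at most $B$ bikes. With probability at least $0.9$, every cut of every item has weights $\lambda_u\ge0$ with $\sum_u\lambda_u\le K$ such that, for all $u,v$ on opposite sides,*
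$$x_uA'(u,v)\le\lambda_u\big(\ell_x(v)+\xi\big).$$

*Proof.* For each relevant pair, sample $40N$ independent trails. Rejection sampling needs at most $1/\zeta$ attempts per trail in expectation. Each attempt takes expected polynomial time, because we only need the set of visited states, and the distribution of the next new state is found by solving a linear system.

Apply Lemma 7 to these at most $40N^3$ trails. For each layout, restrict the order to $V$. Let $A'(u,v)=A(u,v)$ if the pair is relevant and at most half of its trails are dropped, and let $A'(u,v)=0$ otherwise. Statement 1 follows from Markov's inequality.

For Statement 2, consider two events.

- Every sampled trail $\Gamma$ has $s(\Gamma)\le K_1$. By Lemma 5, this fails with probability at most $40N^3\zeta^4<0.01$.
- For every relevant pair $(u,v)$ and every $\Gamma\subseteq X$ that meets at least half of its sampled trails, a random $(u,v)$-trail meets $\Gamma$ with probability at least $1/4$. By Hoeffding's inequality and a union bound over all pairs and all subsets, this fails with probability at most $N^22^Ne^{-5N}<0.02$.

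Assume that both events hold. Extend the given cut to a cut of $X$, and let $\Gamma$ be the union of its at most $q$ walls. Then $s(\Gamma)\le qK_1$.

Let $u,v$ be on opposite sides, with $A'(u,v)>0$. At least half of the trails of this pair are undropped. They contain both $u$ and $v$, so they meet $\Gamma$. Thus Lemma 6 applies, and
$$x_uA'(u,v)\le\kappa^\tau B\mu_u\bar A(u,v)\le4\kappa^\tau s_u(\Gamma)\big(\kappa^\tau\ell_x(v)+BN(\tau+1)\zeta\big).$$
Since $BN(\tau+1)\zeta\le\xi$, we can take $\lambda_u=4\kappa^{2\tau}s_u(\Gamma)$ and $K=4\kappa^{2\tau}qK_1$. ∎

The algorithm does not need to know $x$, which appears only in the analysis.

### 4.4 Approximation scheme

The weights of Theorem 8 bound the *sensitivities* of the seeds, in the sense of Langberg and Schulman [16]. A small weighted sample of seeds therefore describes all the load that crosses a cut. Our algorithm guesses these samples recursively. Each interval of the order is allowed an error proportional to its weight, which prevents the errors of many small intervals from accumulating.

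Write $\ell'_x(v)=\sum_ux_uA'(u,v)$. For $M\in\mathbb R_{\ge0}^V$, call a placement $x$ *$(K,M)$-narrow* if every cut has nonnegative weights $\lambda_u$, of total at most $K$, such that $x_uA'(u,v)\le\lambda_uM(v)$ for all $u,v$ on opposite sides.

**Lemma 9.** *Given an order of $V$, a nonnegative matrix $A'$, $K\ge1$ and $0<\varepsilon<1$, we can compute a feasible placement $x'$ such that*
$$\sum_v\varphi_v\big(\ell'_{x'}(v)\big)\ge\sum_v\varphi_v\Big(\ell'_x(v)-\frac\varepsilon2M(v)\Big)$$
*for every $M$ and every feasible $(K,M)$-narrow placement $x$. The time is $\exp(\mathrm{poly}(K,1/\varepsilon,\log(nB)))$ times a polynomial in the input size.*

*Proof.* Halve the order repeatedly to obtain a binary tree of intervals, of height $D=\lceil\log_2n\rceil$. Put
$$\delta=\frac{\varepsilon}{12KD^2},\qquad m=\lceil\delta^{-2}\ln(4n)\rceil.$$

**Promises.** A *grid number* is a positive multiple of $1/n$ that is at most $2K$. A *basic vector* has the form $bA'(u,\cdot)/\lambda$, where $u\in V$, $b\in\{0,\dots,B\}$ and $\lambda$ is a grid number. Let $\mathcal D$ consist of the vectors
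$$a\Big(\frac1m\sum_{i=1}^m\min\{f^{(i)},\psi\}-(2t+1)\delta\psi\Big).\tag{2}$$
Here the $f^{(i)}$ are basic vectors, $\psi$ is the maximum of $m$ basic vectors, $a$ is a grid number, and $t\in\{0,\dots,D\}$. All operations are coordinatewise. We have $|\mathcal D|=(nBK)^{O(m)}$.

We count each node of the tree among its own ancestors. For a node $I$, the siblings of its non-root ancestors partition $V\setminus I$ into at most $D$ parts. A *promise* for $I$ is a vector on $V\setminus I$ that agrees on each part with some member of $\mathcal D$. There are at most $|\mathcal D|^D$ promises for $I$.

**The algorithm.** The procedure $\mathrm{Solve}(I,k',B',c,d)$ receives budgets $k'$ and $B'$, a *credit* vector $c$ on $I$, and a promise $d$. It either fails or returns a placement on $I$ together with a score.

- Suppose that $I=\{u\}$. Try every $b\in\mathcal B_u$ that respects both budgets and satisfies $bA'(u,\cdot)\ge d$ outside $I$. Return one that maximizes the score $\varphi_u(c(u)+bA'(u,u))$.
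- Suppose that $I$ has children $I_1$ and $I_2$. Try all splits $k'=k_1+k_2$ and $B'=B_1+B_2$, and all promises $d_1,d_2$ for the children with $d_1+d_2\ge d$ outside $I$. For each choice, call
$$\mathrm{Solve}(I_1,k_1,B_1,c+d_2,d_1)\quad\text{and}\quad\mathrm{Solve}(I_2,k_2,B_2,c+d_1,d_2),$$
with each credit restricted to the child. Among the choices for which both calls succeed, take one with the largest sum of scores. Return the combined placement and this sum.

The procedure fails if no choice succeeds. We run it at the root with budgets $k$ and $B$, zero credit and the empty promise. If it fails, we output the empty placement. The recursion has depth $D$ and branching at most $2(k+1)(B+1)|\mathcal D|^{2D}$, which gives the stated time.

By induction and the monotonicity of the $\varphi_v$, a placement $x'$ returned for $I$ respects the budgets and delivers load at least $d$ outside $I$. Moreover, its score is at most
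$$\sum_{v\in I}\varphi_v\Big(c(v)+\sum_{u\in I}x'_uA'(u,v)\Big).$$
It remains to exhibit choices with a large score.

**Promises for $x$.** Fix a feasible $(K,M)$-narrow placement $x$, and a non-root node $Z$ with sibling $Z'$. All vectors in this part are restricted to $Z'$.

Take the weights of the cut between $Z$ and $Z'$, and round them up to positive multiples of $1/n$. Their total is then at most $2K$. For $u\in Z$, the basic vector $f_u=x_uA'(u,\cdot)/\lambda_u$ satisfies $f_u\le M$. For $I\subseteq Z$, write $\lambda(I)=\sum_{u\in I}\lambda_u$. A *sample from $I$* consists of $m$ independent zones of $I$, drawn in proportion to their weights.

First take a sample from $Z$, and let $\psi$ be the maximum of its vectors $f_u$. For a fixed $v\in Z'$, sort $Z$ by decreasing $f_u(v)$, and consider the shortest prefix of weight at least $\delta\lambda(Z)$. The sample misses this prefix with probability at most $e^{-\delta m}<1/n$. Fix a sample that hits the prefix for every $v$. Then $\psi\le M$, and for every $v$ the zones with $f_u(v)>\psi(v)$ have total weight at most $2K\delta$. So the vectors $E_I=\sum_{u\in I}\lambda_u\min\{f_u,\psi\}$ satisfy
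$$E_Z\ge\sum_{u\in Z}x_uA'(u,\cdot)-2K\delta M.\tag{3}$$

Next consider a node $I\subseteq Z$ of height $t$. By Hoeffding's inequality and a union bound, some sample from $I$ has an average of $\min\{f_u,\psi\}$ that is within $\delta\psi$ of $E_I/\lambda(I)$ in every coordinate. Define $d_I$ on $Z'$ by (2), using this sample and $a=\lambda(I)$. Then
$$E_I-(2t+2)\delta\lambda(I)\psi\ \le\ d_I\ \le\ E_I-2t\delta\lambda(I)\psi.\tag{4}$$
Doing this for every $Z$ defines a promise $d_I$ for every node $I$.

These promises pass all the tests of the algorithm. At a leaf $\{u\}$, inequality (4) gives $d_{\{u\}}\le x_uA'(u,\cdot)$. At an internal node $I$ of height $t$, both children have height at most $t-1$. Since $E$ and $\lambda$ are additive, on each part of $V\setminus I$ we get
$$d_{I_1}+d_{I_2}\ge E_I-2t\delta\lambda(I)\psi\ge d_I.$$

**The score.** A non-root node $Z$ has height at most $D-1$. By (3) and (4), on its sibling we have
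$$d_Z\ge\sum_{u\in Z}x_uA'(u,\cdot)-2K\delta M-4DK\delta M\ge\sum_{u\in Z}x_uA'(u,\cdot)-6DK\delta M.$$
Follow these promises, split the budgets according to $x$, and choose $b=x_v$ at each leaf $\{v\}$. The credit of this leaf is the sum of $d_Z(v)$ over the at most $D$ parts $Z$ of $V\setminus\{v\}$. Its score is therefore at least $\varphi_v(\ell'_x(v)-6D^2K\delta M(v))$. Since $6D^2K\delta=\varepsilon/2$ and the algorithm maximizes the score, the lemma follows. ∎

We can now prove the main result.

**Theorem 10.** *Let a Bike Spreading instance with arbitrary nondecreasing functions $\varphi_v\ge0$ be given, together with an $(h,\kappa)$-street model on $N$ vertices and $\varepsilon,\xi\in(0,1)$. A randomized algorithm returns a feasible placement $x'$ such that, with probability at least $0.9$,*
$$\sum_v\varphi_v\big(\ell_{x'}(v)\big)\ \ge\ (1-\varepsilon)\max_{x\text{ feasible}}\sum_v\varphi_v\big((1-\varepsilon)\ell_x(v)-2\xi\big).$$
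*Its expected time is a polynomial in the input size multiplied by*
$$\exp\Big(\mathrm{poly}\big(h,\ \tau,\ \kappa^\tau,\ 1/\varepsilon,\ \log(NB/\xi)\big)\Big).$$

*Proof.* Compute the list of Theorem 8 with $\eta=\varepsilon^2/12$. Apply Lemma 9 to every item, and return the resulting placement with the largest spread.

Let $x$ attain the maximum on the right. With probability at least $0.9$, it is $(K,M)$-narrow for every item, where $M(v)=\ell_x(v)+\xi$. Assume this, and choose an item uniformly at random.

For a zone $v$, let $\Delta_v$ be the part of $\ell_x(v)$ that comes from relevant entries set to zero. Then $\ell'_x(v)\ge\ell_x(v)-\Delta_v-\xi$ and $\mathbb E\Delta_v\le6\eta\,\ell_x(v)$. By Markov's inequality, $\Delta_v\le\frac\varepsilon2\ell_x(v)$ with probability at least $1-\varepsilon$. In that case,
$$\ell'_x(v)-\frac\varepsilon2M(v)\ge(1-\varepsilon)\ell_x(v)-2\xi.$$
The $\varphi_v$ are nonnegative and nondecreasing. So, in expectation over the item, the guarantee of Lemma 9 is at least the claimed bound, and some item attains it. Finally, $A'\le A$, so the true loads of the returned placement are no smaller than its loads under $A'$. ∎

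**Corollary 11.** *Fix $h$, $\kappa$, $\tau$ and $\varepsilon\in(0,1)$, and suppose that an $(h,\kappa)$-street model is given.*

1. *T-BS has a randomized algorithm with ratio $1-\varepsilon$ and slack $\varepsilon$, whose time is quasi-polynomial in $N$, $B$ and $1/\gamma$.*
2. *U-BS has a randomized $(1-\varepsilon)$-approximation, whose time is quasi-polynomial in $N$.*

*Both times are polynomial in the bit length of the probabilities. If $\kappa=1$, the same holds when $h$, $\tau$ and $1/\varepsilon$ are polylogarithmic in $N$.*

*Proof.* We use $\mathcal B_u=\{0,L\}$. If fewer than $k$ seeds are returned, we add arbitrary ones, which cannot decrease any load.

For T-BS, let $\varphi_v(\ell)=\mathbf 1[\ell\ge(1-\varepsilon)\gamma]$. Apply Theorem 10 with accuracy $\varepsilon/2$ and $\xi=\min\{1/2,\varepsilon\gamma/4\}$. Every zone with $\ell_x(v)\ge\gamma$ is then counted on the right-hand side.

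For U-BS, scaling allows us to take $L=1$, and the optimum is then at least $1$. Let $\varphi_v(\ell)$ be $\sqrt{\max\{\ell,0\}}$, rounded down to a multiple of $\varepsilon/(4n)$. Apply Theorem 10 with accuracy $\varepsilon/4$ and $\xi=\varepsilon^2/(32n^2)$. The spread obtained is at least
$$(1-\varepsilon/4)^{3/2}\,\mathrm{OPT}-n\sqrt{2\xi}-\varepsilon/4\ \ge\ (1-\varepsilon)\,\mathrm{OPT}.\qquad∎$$

## 5 Conclusion

We have shown that, when rides follow a street network, near-optimal seeds can be found for every monotone separable spread, with no need for submodularity. The result concerns complexity: the exponents are large, and we have not tested how well street models fit recorded rides.

Three questions remain. First, Theorem 3 uses $\kappa=2$, so a polynomial-time scheme may still exist for exact street models. Second, our algorithm receives the street model as input, and it would be useful to work from $P$ alone. Third, the decomposition sacrifices a small fraction of the zones. A further idea is needed to serve all zones with nearly the minimum number of seeds.
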